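\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mT}{\mathscr{T}}
\newcommand{\mU}{\mathscr{U}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sobolev Regularity and the Worst-Case Error of Focused Width for Light-Tailed Product Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fake detection model of Mendelson, Paouris and Vershynin, an adversary sees a sample $X\in\R^n$ and then adds a scaled vector from a given set $\mT$. The focused width of $\mT$ bounds the detectability radius from above. Huang showed that it can be too large by a factor $\sqrt{\log n}$ for Gaussian data and by a factor $n^{1/4}$ for Laplace data.

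We determine the polynomial order of the largest ratio $\mathcal R_n$ of focused width to radius, over all origin-symmetric sets, for a nonparametric class of data. The coordinates are independent with a common density $f$. We assume that $f$ is positive and centered, has all moments, has a derivative of locally bounded variation, and is smooth with controlled derivatives near infinity. If $s\in[3/2,\infty]$ is the Sobolev exponent of $f$, then
\[
\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=\frac1{2s+1}.
\]
Periodic tests on boxes attain this exponent. In particular, within this class, the focused width gives the radius of every origin-symmetric set up to a factor $n^{o(1)}$ if and only if $f$ is infinitely differentiable.
\end{abstract}

\section{Introduction}

A forger who may inspect a genuine sample before altering it is harder to catch than one who may not. The second situation is the classical problem of detecting a mean shift; see~\cite{ABDL,APV}. The first was formalized by Mendelson, Paouris and Vershynin~\cite{MPV}, and was studied for the hypercube by Smirnov~\cite{Smirnov}.

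Let $X$ be a random vector in $\R^n$ and let $\mT\subset\R^n$ be origin-symmetric. After seeing $X$, the adversary picks $t\in\mT$ and releases $X+rt$. The scale $r>0$ is \emph{detectable} if some measurable acceptance region $\mA$ satisfies
\[
\Prob\{X\in\mA\}\ge0.9,\qquad \Prob\{X\in\mA-r\mT\}\le0.1 .
\]
The \textbf{\textit{detectability radius}} $r_X(\mT)$ is the supremum of the scales that are not detectable. The \textbf{\textit{focused width}} is
\[
\we_X(\mT)=\inf_{\mU}\ \E\sup_{u\in\mU}\ip Xu ,
\]
where $\mU$ ranges over the origin-symmetric sets such that each $t\in\mT$ has $\ip tu\ge1$ for some $u\in\mU$.

Theorem~5.3 of~\cite{MPV} gives $r_X(\mT)\le20\,\we_X(\mT)$, and that paper conjectured a matching lower bound for Gaussian data. Huang~\cite{Huang} refuted the conjecture by a periodic test on the hypercube. The ratio he obtained is of order $\sqrt{\log n}$ for Gaussian data, but of order $n^{1/4}$ for Laplace data.

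This contrast raises two questions. Which property of the data decides how far the focused width can be from the radius? And could a set with no product structure, together with a cleverer test, give a much larger separation than periodic tests do? For data with independent coordinates of density $f$, both questions concern
\[
\mathcal R_n(f)=\sup\Big\{\frac{\we_X(\mT)}{r_X(\mT)}:\ \mT=-\mT\subset\R^n,\ 0<\we_X(\mT)<\infty\Big\}.
\]
Neither \cite{MPV} nor \cite{Huang} bounds this quantity from above. We work with the following densities.

\begin{definition}\label{def:adm}
A probability density $f:\R\to(0,\infty)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] it has mean zero and finite moments of all orders;
\item[(ii)] it is locally Lipschitz and $f'$ has locally bounded variation;
\item[(iii)] outside a bounded interval it is $C^\infty$, and each ratio $|f^{(k)}|/f$ grows at most polynomially.
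\end{enumerate}
With $\hat f(\xi)=\E e^{i\xi X_1}$, its \emph{Sobolev exponent} is
\[
s(f)=\sup\Big\{s:\int|\xi|^{2s}|\hat f(\xi)|^2\,d\xi<\infty\Big\}\in[3/2,\infty].
\]
\end{definition}

Condition (ii) says that $f$ is no rougher than the Laplace density. Subject to this, the singularities of $f$ in a bounded interval are arbitrary. We prove the following.

\begin{theorem}\label{thm:main}
For every admissible density $f$,
\[
\limsup_{n\to\infty}\frac{\log\mathcal R_n(f)}{\log n}=\frac1{2s(f)+1}.
\]
The exponent is attained by vertex sets of boxes. The upper limit is a limit if $s(f)=\infty$, or if $\int_R^{2R}|\hat f|^2=R^{-2s(f)+o(1)}$ as $R\to\infty$.
\end{theorem}

Standard asymptotics of characteristic functions give the next examples.

\begin{corollary}
For admissible $f$, one has $\mathcal R_n(f)=n^{o(1)}$ if and only if $f\in C^\infty(\R)$. This covers the Gaussian and logistic densities. Moreover, $\mathcal R_n(f)=n^{\kappa+o(1)}$ with
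\begin{enumerate}
\item[(a)] $\kappa=1/(4k)$ for a sum of $k$ i.i.d.\ Laplace variables;
\item[(b)] $\kappa=1/(2\alpha+2)$ for $f\propto e^{-|x|^\alpha}$, where $\alpha\ge1$ is not an even integer;
\item[(c)] $\kappa=1/6$ for Huber's density, which is proportional to $e^{-x^2/2}$ for $|x|\le1$ and to $e^{1/2-|x|}$ for $|x|>1$.
\end{enumerate}
\end{corollary}

In particular, the exponent $1/4$ of~\cite{Huang} is optimal. In (c) the characteristic function has real zeros, so the threshold in~\cite[Theorem~2]{Huang} gives no growing separation.

The lower bound in Theorem~\ref{thm:main} adapts Huang's test. The upper bound is the main work, since it needs an undetectable fake for an arbitrary set $\mT$. We draw the trick from a subgaussian law on $\mT$, and we split $f$ into a smooth part and a rough part. The proof then has two ingredients.

The smooth part contains a small Gaussian factor, and it hides the trick by the following theorem. A vector $Z$ is called \emph{$K$-subgaussian} if $\E e^{\ip\xi Z}\le e^{K^2|\xi|^2/2}$ for all $\xi$.

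\begin{theorem}\label{thm:gauss}
Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$. Every finitely supported $1$-subgaussian vector $Z$ in $\R^n$ with $|Z|\le n$ can be coupled with $G,G'\sim N(0,n^{2\varepsilon}I_n)$ so that $\Prob\{G'-G=Z\}\ge1-1/n$.
\end{theorem}

The closest earlier result is due to Hua, Song and Tudose~\cite{HST}, following Song~\cite{Song}: a subgaussian vector is a sum of \emph{three} Gaussian vectors of bounded variance. Two do not suffice at bounded variance~\cite{Talagrand,LSS}. Fake detection allows only two, the genuine sample and the fake one.

For the rough part, we pair the positive and negative values of each coordinate of the trick, and we correct each pair by an explicit oscillating function. The pairs might reveal dependence between the coordinates. A minimax argument shows that they can be chosen to reveal little more than the trick itself.

Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:gauss}, which is proved in Section~\ref{sec:gauss}. We write $|\cdot|$ for Euclidean norms of vectors and tensors, $D$ for relative entropy, and $I$ for mutual information. By the Donsker--Varadhan formula, a $K$-subgaussian $Z$ and any random variable $U$ satisfy
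\begin{equation}\label{eq:DV}
\E\,|\E[Z\mid U]|^2\le2K^2I(U;Z).
\end{equation}

\section{Proof of Main Result}\label{sec:main}

In this section $f$ is admissible and $n$ is large. Constants may depend on $f$ and on fixed exponents, but not on $n$ or $\mT$.

\subsection{Focused Width}

A set of large focused width carries a subgaussian law. The duality behind this is due to Dadush, Garg, Lovett and Nikolov~\cite{DGLN}.

\begin{lemma}\label{lm:width}
Fix $\varepsilon>0$. Let $\mT$ be origin-symmetric with $\we_X(\mT)\ge n^\varepsilon$. There are a finitely supported random vector $Z_0\in\mT$ and a $7$-subgaussian vector $Z$ such that $\|Z-Z_0\|_\infty\le n^{-4}$ and all coordinates of $Z$ lie in the grid $n^{-4}\mathbb Z\cap[-\log n,\log n]$.
\end{lemma}

\begin{proof}
Let $g\sim N(0,I_n)$. Symmetrization and contraction give $\E h(X)\le C\,\E\|X\|_\infty\,\E h(g)$ for every seminorm $h$. Since $\E\|X\|_\infty=n^{o(1)}$, we have $\we_g(\mT)>2$.

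For $t\in\mT$ put $k_t(\xi)=e^{-|\xi|^2/2}\cosh\ip\xi t$, a positive function in $C_0(\R^n)$. Suppose that no convex combination of these functions has supremum less than $2$. By the Hahn--Banach theorem there is a probability measure $\pi$ such that $\Theta(x)=\int k_x\,d\pi$ is at least $2$ on $\mT$. The function $\Theta$ is even and convex, $\Theta(0)\le1$, and $\E\Theta(g)=1$. The gauge $h$ of $\{\Theta<2\}$ therefore satisfies $h\le1+\Theta$, and $h\ge1$ on $\mT$. Taking for $\mU$ the polar of this set gives $\we_g(\mT)\le2$, a contradiction.

Hence some symmetric, finitely supported $Z_0\in\mT$ satisfies $\E e^{\ip\xi{Z_0}}\le2e^{|\xi|^2/2}$. Condition it on $\|Z_0\|_\infty\le\log n$, which has probability at least $1/2$, and round toward zero to obtain $Z$. Then $Z$ is symmetric and $\E\cosh\ip\xi Z\le7e^{|\xi|^2}$. For $|\xi|\le1$, the power series of $\cosh$ improves this bound to $1+7e|\xi|^2$. So $Z$ is $7$-subgaussian.
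\end{proof}

\subsection{A Periodic Test on Boxes}

The hypercube test of~\cite{Huang} uses a single frequency. Unequal side lengths let the test sweep a whole band.

\begin{lemma}\label{lm:box}
There are $C,c>0$ with the following property. If $0<R\le\sqrt n$ and $\frac nR\int_R^{2R}|\hat f|^2\ge C$, then $\mathcal R_n(f)\ge cR$.
\end{lemma}

\begin{proof}
Put $u_j=\frac16+\frac{5j}{6n}$ and $\mT=\prod_{j\le n}\{\pm1/u_j\}$. If a seminorm $h$ is at least $1$ on $\mT$ and $\epsilon$ is a random sign vector, contraction and symmetrization give $1\le6\,\E h(\epsilon)\le C\,\E h(X)$. So $\we_X(\mT)\ge c$.

Let $r\ge\pi/(2R)$. Choose an odd $k$ with $k\pi/r\in[2R,6R]$, and set $\xi_j=k\pi u_j/r$. These frequencies cover $[R,2R]$ with spacing at most $5R/n$. Since $\hat f$ is Lipschitz,
\[
S:=\sum_j|\hat f(\xi_j)|^2\ge\frac n{10R}\int_R^{2R}|\hat f|^2-O\Big(\frac{R^2}n\Big)\ge10 .
\]
Let $F(x)=\operatorname{Re}\sum_j\overline{\hat f(\xi_j)}\,e^{i\xi_jx_j}$. Then $F(X)$ has mean $S$ and variance at most $S$, so $\Prob\{F(X)\le0\}\le0.1$. Also $F(x+rt)=-F(x)$ for every $t\in\mT$. Thus $\mA=\{F>0\}$ detects the scale $r$, and $r_X(\mT)\le\pi/(2R)$.
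\end{proof}

\subsection{Pairing Positive and Negative Values}

Let $Z$ be as in Lemma~\ref{lm:width}. Let $\mathcal P$ be the set of pairs $\{-a,b\}$ of grid points with $a,b>0$, so that $|\mathcal P|\le n^9$. A \emph{pairing} $\Gamma$ assigns a vector $\Gamma_i(z)\in\ell_1(\mathcal P)$ to each $i\le n$ and each value $z$ of $Z$. This vector must be $z_i$ times a probability vector supported on the pairs that contain $z_i$; it is zero if $z_i=0$. The pairings form a compact convex set. We show that one of them inherits \eqref{eq:DV}.

\begin{lemma}\label{lm:pair}
There is a pairing $\Gamma$ such that every random variable $U$ satisfies
\[
\sum_{i=1}^n\E\,\big\|\E[\Gamma_i(Z)\mid U]\big\|_1^2\le C\log^3n\,\big(I(U;Z)+1\big).
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm of random elements of $\ell_2^n(\ell_1(\mathcal P))$, and $\|\cdot\|_*$ for that of random elements of the dual space $\ell_2^n(\ell_\infty(\mathcal P))$. The left side is the supremum of $2\E\ip F{\Gamma(Z)}-\|F\|_*^2$ over finitely valued functions $F$ of $U$, and $I(F;Z)\le I(U;Z)$. The expression
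\[
2\E\ip F{\Gamma(Z)}-\|F\|_*^2-C\log^3n\,\big(I(F;Z)+1\big)
\]
is affine in $\Gamma$ and concave in the conditional law of $F$ given $Z$. By the minimax theorem, it suffices to find, for each fixed $F$, a pairing with
\begin{equation}\label{eq:goal}
\E\ip F{\Gamma(Z)}\le C\log^{3/2}n\,\|F\|_*\big(I(F;Z)+1\big)^{1/2}.
\end{equation}

Let $F^1,F^2,\dots$ be copies of $F$ that are conditionally independent given $Z$. For $0\le j\le J=\lceil\log_2n\rceil$, let $\mathcal F_j$ be generated by the first $2^j$ copies, and let $\bar F_j$ be their average. Put $\bar F=\E[F\mid Z]$. The dual space has type $2$ with constant $C\sqrt{\log n}$, so
\begin{equation}\label{eq:type}
\|\bar F_j-\bar F\|_*\le C2^{-j/2}\sqrt{\log n}\,\|F\|_* .
\end{equation}

Fix $i$, and work on the finite probability space of $(Z,F^1,\dots,F^{2^J})$. The measures $Z_i^+d\Prob$ and $Z_i^-d\Prob$ have equal mass, and we couple them greedily. We first couple as much as possible inside each atom of $\mathcal F_J$. We then do the same with the remainder inside each atom of $\mathcal F_{J-1}$, and so on, and finally in the whole space. This gives each sample point with $Z_i\ne0$ a random partner at which $Z_i$ has the opposite sign. Let $\widetilde\Gamma_i$ be $Z_i$ times the conditional law of the resulting pair of values. Then $\Gamma(Z)=\E[\widetilde\Gamma\mid Z]$ is a pairing.

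When $\widetilde\Gamma_i$ is integrated over an atom $B$ of $\mathcal F_j$, the mass coupled inside $B$ cancels. The remaining mass is $|\E Z_i1_B|$. Hence $\|\E[\widetilde\Gamma_i\mid\mathcal F_j]\|_1\le|\E[Z_i\mid\mathcal F_j]|$, and \eqref{eq:DV} yields
\begin{equation}\label{eq:greedy}
\big\|\E[\widetilde\Gamma\mid\mathcal F_j]\big\|^2\le C\,I(\mathcal F_j;Z)\le C2^jI(F;Z).
\end{equation}
Now write
\[
\E\ip F{\Gamma(Z)}=\E\ip{\bar F}{\widetilde\Gamma}=\E\ip{\bar F_0}{\widetilde\Gamma}+\sum_{j=1}^J\E\ip{\bar F_j-\bar F_{j-1}}{\widetilde\Gamma}+\E\ip{\bar F-\bar F_J}{\widetilde\Gamma}.
\]
By \eqref{eq:type} and \eqref{eq:greedy}, each term but the last is at most $C\sqrt{\log n}\,\|F\|_*I(F;Z)^{1/2}$. The last is at most $C\sqrt{\log n}\,\|F\|_*$, because $\|\widetilde\Gamma\|^2=\E|Z|^2\le Cn$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{A One-Dimensional Correction}

Fix $1\le s<s(f)$ and $0<c_0<1$, and put $\sigma=n^{-c_0}$. Let $\gamma$ be the law $N(0,\sigma^2)$ conditioned on $[-\sigma\log n,\sigma\log n]$. We first split off the rough part of $f$.

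\begin{fact}\label{f:split}
There are a probability density $q$ and a function $\eta$ such that
\begin{enumerate}
\item[(a)] $\|q*\gamma+\eta-f\|_1\le n^{-2}$;
\item[(b)] $\|(\sqrt q)'\|_2\le C$, and $q\to f$ locally uniformly as $n\to\infty$;
\item[(c)] $\eta$ is supported in a fixed interval, $\int\eta=0$, and $\|\eta\|_\infty\to0$;
\item[(d)] $\eta'$ has total variation at most $C$, and $\|\eta'\|_2^2\le C\sigma^{2s-2}$.
\end{enumerate}
\end{fact}

\begin{proof}
Fix an integer $K\ge\max(s,3/c_0)$. By prescribing finitely many moments, choose $\phi\in C_c^\infty(-1,1)$ with $\hat\phi(\xi)e^{-\xi^2/2}=1+O(\xi^K)$. Put $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. Use a smooth cutoff to write $f=f_1+f_2$, with $f_1$ compactly supported and $f_2$ smooth. All derivatives of $f_2$ are integrable.

We have $|f'|\le C(1+|x|)^af$ for some $a\ge1$. Put $L=\sigma^{-1/(2a)}$. On $[-2L,2L]$,
\[
f*\phi_\sigma=(1+O(\sqrt\sigma))f,\qquad|(f*\phi_\sigma)'|\le C(1+|x|)^af .
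\]
Let $\theta$ be a smooth cutoff supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define
\[
q\propto\theta(\cdot/L)^2\,(f*\phi_\sigma),\qquad\eta=f_1-f_1*\phi_\sigma*\gamma .
\]
Properties (b) and (c), and the first half of (d), follow directly.

The cutoff at $L$ and the truncation of the Gaussian cause errors smaller than any power of $1/n$. Up to such errors, the left side of (a) is $\|f_2*\phi_\sigma*\gamma-f_2\|_1\le C\sigma^K$, and
\[
\|\eta'\|_2^2\le C\int\xi^2|\hat f_1(\xi)|^2\min(1,|\sigma\xi|^{2K})\,d\xi\le C\sigma^{2s-2}.\qedhere
\]
\end{proof}

Write $\tau_z\psi=\psi(\cdot-z)$ and $N=\lfloor1/\sigma\rfloor$. For a pair of shifts, we perturb $\eta$ so that the perturbation is nearly linear in the shift, both before and after the shift is applied.

\begin{fact}\label{f:two}
Let $P=\{-a,b\}$ with $a,b>0$ and $\ell=a+b\le\sigma$. There are functions $\psi_P,\chi_P,e_P$ of integral zero, bounded by $C$ and supported in a fixed interval, such that
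\begin{equation}\label{eq:two}
\tau_z(\eta+z\psi_P)=\eta+z\chi_P+z^+e_P\qquad(z\in P).
\end{equation}
The total variation of $\psi_P$ is at most $CN$. For any pair $P$ and any $\delta>0$ with $2\delta\ell\le\sigma$,
\begin{equation}\label{eq:avg}
\frac1\delta\int_\delta^{2\delta}\big(\|\psi_{rP}\|_2^2+\|\chi_{rP}\|_2^2+N^2\|e_{rP}\|_2^2\big)\,dr\le C\sigma^{2s-3}.
\end{equation}
\end{fact}

\begin{proof}
Let $\partial_z\eta=(\tau_z\eta-\eta)/z$ and $g=\partial_b\eta-\partial_{-a}\eta$. Set
\[
\psi_P=\tau_a\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\tau_{k\ell}g,\qquad
\chi_P=\tau_{-a}\psi_P+\partial_{-a}\eta,\qquad
e_P=\frac1N\sum_{k=1}^N\tau_{k\ell}g .
\]
Summation by parts gives $(\tau_b-\tau_{-a})\psi_P=e_P-g$, which implies \eqref{eq:two}.

The function $g$ is the convolution of the measure $\eta''$ with a tent of height $1$ on $[-a,b]$. The translates of this tent by multiples of $\ell$ do not overlap, so $\|\psi_P\|_\infty\le C$. The other pointwise, support and variation bounds follow from Fact~\ref{f:split} and $N\ell\le1$.

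Finally $|\hat g(\xi)|\le|\widehat{\eta'}(\xi)|\min(2,|\xi\ell|)$. So $|\hat\psi_P(\xi)|$ and $N|\hat e_P(\xi)|$ are at most $|\widehat{\eta'}(\xi)|\,M(\xi\ell)$, where
\[
M(\theta)=\min(2,|\theta|)\,\min\big(N,\,2/|1-e^{i\theta}|\big).
\]
The average of $M^2$ over any interval $[\theta,2\theta]$ is at most $CN$. Since $\|\partial_{-a}\eta\|_2\le\|\eta'\|_2$, the left side of \eqref{eq:avg} is at most $CN\|\eta'\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Lower bound.} If $s>s(f)$, then $\int_R^{2R}|\hat f|^2\ge R^{-2s}$ for arbitrarily large $R$. Lemma~\ref{lm:box} with $n=\lceil CR^{2s+1}\rceil$ gives $\mathcal R_n(f)\ge cn^{1/(2s+1)}$ for infinitely many $n$. Under the decay condition in the theorem, this holds for all large $n$. Taking a small fixed $R$ gives $\mathcal R_n(f)\ge c$, which suffices when $s(f)=\infty$.

\medskip
\emph{Upper bound.} Fix $1\le s<s(f)$ and a small $\varepsilon>0$. Put
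\[
\sigma=n^{-1/(2s+1)-\varepsilon},\qquad\delta=\sigma n^{-2\varepsilon}.
\]
We show that if $\we_X(\mT)\ge n^\varepsilon$, then some $r\in[\delta,2\delta]$ is undetectable. By scaling, this gives $\mathcal R_n(f)\le n^{1/(2s+1)+4\varepsilon}$ and completes the proof.

Take $Z_0,Z,\Gamma$ from Lemmas~\ref{lm:width} and~\ref{lm:pair}, and write $\Gamma_{iP}$ for the entries of $\Gamma_i(Z)$. Define random functions on $\R$, determined by $Z$, by
\[
V_i=r\sum_P\Gamma_{iP}\psi_{rP},\qquad E_i=r\sum_P\Gamma_{iP}^+e_{rP},\qquad V_i'=r\sum_P\Gamma_{iP}\chi_{rP}+E_i .
\]
They have integral zero, and they are bounded by $C\sigma$ because $|rZ_i|\le\sigma/2$. By \eqref{eq:two},
\begin{equation}\label{eq:shift}
\tau_{rZ_i}(\eta+V_i)=\eta+V_i'.
\end{equation}
The pairing does not depend on $r$. So by convexity and \eqref{eq:avg} we can choose $r\in[\delta,2\delta]$ with
\begin{equation}\label{eq:energy}
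\sum_i\E\big(\|V_i\|_2^2+\|V_i'\|_2^2\big)\le Cn\sigma^{2s-1},\qquad\sum_i\E\|E_i\|_2^2\le Cn\sigma^{2s+1}.
\end{equation}

Apply Theorem~\ref{thm:gauss} to $Z/7$, rescale, add common Gaussian noise, and truncate. This gives $G,G'\sim\gamma^{\otimes n}$ with $G'-G=rZ$ with probability $1-o(1)$. Given $(Z_0,Z,G,G')$, let $Y$ and $Y'$ have independent coordinates with respective densities
\[
q(\cdot-G_i)+\eta+V_i\qquad\text{and}\qquad q(\cdot-G_i')+\eta+V_i' .
\]
These functions are nonnegative by Fact~\ref{f:split}(b),(c) and the positivity of $f$. On the event $G'-G=rZ$, the vectors $Y+rZ$ and $Y'$ have the same conditional law, by \eqref{eq:shift}. The conditional densities of the $Y_i$ have variation at most $C$. Replacing $Z$ by $Z_0$ therefore changes this law by at most $Cn^{-3}$ in total variation.

It remains to show that the laws of $Y$ and $Y'$ are both within $o(1)$ of the law of $X$. Indeed, every $\mA$ then satisfies
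\[
\Prob\{X\in\mA-r\mT\}\ge\Prob\{Y+rZ_0\in\mA\}-o(1)\ge\Prob\{X\in\mA\}-o(1).
\]

We treat $Y'$; the argument for $Y$ is the same, without the $E_i$. Let $J$ be a fixed interval that supports $\eta$ and all $V_i'$. Choose $c>0$ such that $q(\cdot-g)+\eta\ge2c$ on $J$ for $|g|\le1$, and put $\alpha=c|J|\le1/2$. Given $(Z,G')$, let $H_i$ and $W_i$ be independent with densities
\[
\frac{q(\cdot-G_i')+\eta-c1_J}{1-\alpha}\qquad\text{and}\qquad\frac{c1_J+V_i'}\alpha .
\]
We obtain $Y'$ by choosing, independently for each $i$, the value $W_i$ with probability $\alpha$ and $H_i$ otherwise. If $W$ were uniform on $J^n$ and independent of $H$, the result would have law $\nu=(q*\gamma+\eta)^{\otimes n}$. Hence
\begin{equation}\label{eq:KL}
D(Y'\|\nu)\le D\big(W\|\mathrm{Unif}(J^n)\big)+I(W;H).
\end{equation}

We bound relative entropy by the $\chi^2$ divergence. Then \eqref{eq:energy} gives $I(W;Z)\le Cn\sigma^{2s-1}$. The chain rule, Jensen's inequality, and Lemma~\ref{lm:pair} with $U=W$ give
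\begin{align*}
D\big(W\|\mathrm{Unif}(J^n)\big)&\le C\sum_i\E\,\|\E[V_i'\mid W_{<i}]\|_2^2\le C\sum_i\E\,\|\E[V_i'\mid W]\|_2^2\\
&\le Cr^2\log^3n\,(n\sigma^{2s-1}+1)+Cn\sigma^{2s+1}=o(1).
\end{align*}
Here we used that $\|\chi_{rP}\|_2\le C$ for every $P$.

By Fact~\ref{f:split}(b), any two conditional laws of $H_i$ given $G_i'$ have squared Hellinger distance at most $\beta=C\sigma^2\log^2n$. A channel with this property contracts mutual information by the factor $\beta$; see~\cite{OP}. Since $G'$ has independent coordinates,
\[
I(W;H)\le\sum_iI(W,H_{<i};H_i)\le\beta\sum_iI(W,G'_{<i};G_i')=\beta I(W;G')\le\beta I(W;Z).
\]
This is at most $Cn\sigma^{2s+1}\log^2n=o(1)$. Now \eqref{eq:KL}, Pinsker's inequality and Fact~\ref{f:split}(a) finish the proof.\qed

\section{Gaussian Data: A Coupling Theorem}\label{sec:gauss}

We write $Z$ as a short martingale whose increments have well-controlled cumulants. For each increment we construct two vectors which differ by that increment and have nearly Gaussian moments. Gaussian smoothing then turns this into closeness in total variation.

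For a tensor $c$ of order $k\ge2$, let $\|c\|$ be the largest operator norm of a \emph{flattening}, that is, of a matrix obtained by splitting the indices into two nonempty groups. We write $c[x]$ for contraction with a vector, and $c\cdot c'$ for contraction of one index of $c$ with one index of $c'$.

\begin{fact}\label{f:tensor}
One has $|c|\le\sqrt n\|c\|$ and $\|c\cdot c'\|\le\|c\|\|c'\|$. If $k\ge3$ and $Z$ is $1$-subgaussian, then $(\E\|c[Z]\|^p)^{1/p}\le C_{k,p}\sqrt{\log n}\,\|c\|$.
\end{fact}

\begin{proof}
A flattening with a single row index has rank at most $n$, which gives the first bound. In any flattening of $c\cdot c'$, one factor has a free row index and the other has a free column index. The matrix is therefore a product of flattenings of the two factors, each tensored with an identity.

For Gaussian $Z$, the last bound is the inequality for Gaussian matrix series~\cite[Theorem~4.1.1]{Tropp}, whose variance parameter is at most $\|c\|^2$. The general case follows from~\cite[Theorem~1.1]{vH}: if $Z$ is $1$-subgaussian and $g\sim N(0,I_n)$, then $\E\phi(Z)\le\E\phi(Cg)$ for every convex $\phi$, with $C$ universal.
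\end{proof}

\subsection{Decomposition into Pure Increments}

Let $Z$ be finitely supported, let $B\sim N(0,\lambda I_n)$ be independent of it, and put $U=Z+B$ and $A=\operatorname{Cov}(Z\mid U)$. For a centered function $h=h(Z)$, put $g(U)=\E[h\mid U]$. We call $Z$ \emph{$\lambda$-pure} if it is $\sqrt\lambda$-subgaussian and
\begin{align}
\E g^2&\le\tfrac14\E h^2,\label{eq:P1}\\
\lambda^2\,\E\ip M{\nabla^2g}&\le\big(\lambda\,\E h^2\cdot\E\tr MAM\big)^{1/2}\label{eq:P2}
\end{align}
for all such $h$ and all symmetric matrices $M$ with entries polynomial in $U$.

By duality, \eqref{eq:P1} gives $\Var\E[F(U)\mid Z]\le\frac14\Var F(U)$. Together with the Gaussian Poincar\'e inequality, this yields
\begin{equation}\label{eq:poincare}
\Var F(U)\le2\lambda\,\E|\nabla F(U)|^2 .
\end{equation}
The next lemma is in the spirit of Eldan's entropy-efficient decompositions~\cite{Eldan}.

\begin{lemma}\label{lm:pure}
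Let $Z$ be as in Theorem~\ref{thm:gauss}, with $d=\E|Z|^2\ge n^{-10}$, and let $\lambda=100\log n$. There is a finitely valued $\theta$ such that $Z-\E[Z\mid\theta]$ is $\lambda$-pure conditionally on $\theta$, and $\E|\E[Z\mid\theta]|^2\le d/2$.
\end{lemma}

\begin{proof}
The function $\varphi(a)=a\log(a/(en^2))$ is convex, nonincreasing and nonpositive on $[0,n^2]$. For a law $\mu$ on the support of $Z$, put
\[
\Phi(\mu)=|\E_\mu Z|^2+4\lambda D(U\|B)+\E_\mu\tr\varphi(A),
\]
where $U$ and $A$ are computed under $\mu$. Each of the three terms is continuous and convex in $\mu$. For the third, note that covariance is concave in the law, and that the mean of a convex function of the posterior is convex in the prior.

Choose a finite decomposition of the law $\mu$ of $Z$ into laws $\mu_\theta$ which maximizes $\E\Phi(\mu_\theta)-\lambda I(\theta;Z)$. It exists by compactness and Carath\'eodory's theorem. We have $\E\Phi(\mu_\theta)\le3d$, and Jensen's inequality gives $-\Phi(\mu)\le-n\varphi(d/n)\le d(1+13\log n)$. Comparison with the trivial decomposition gives $\lambda I(\theta;Z)\le d(4+13\log n)$. The last claim of the lemma now follows from \eqref{eq:DV}.

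Fix a component $\pi=\mu_\theta$. By maximality, a further decomposition of $\pi$ increases each term of $\Phi$ by at most $\lambda$ times the information it reveals. Split off a small multiple of a law $\pi'\ll\pi$. In the limit, the first term gives $|\E_{\pi'}Z-\E_\pi Z|^2\le\lambda D(\pi'\|\pi)$. By the Donsker--Varadhan formula, the centered component is $\sqrt\lambda$-subgaussian.

Next split $\pi$ into $(1\pm uh)\pi$ and let $u\to0$. The second derivative of each term is at most $\lambda\E h^2$. For the second term this is \eqref{eq:P1}.

For the third term, fix $U$. The posterior is perturbed in the direction $h-g$. Along this direction its covariance is $A+v\dot A-v^2bb^{\mathsf T}$ for some vector $b$, where $\dot A=\lambda^2\nabla^2g$. Work in the affine span of the support, where $A$ has eigenvalues $a_j>0$. Since $\varphi'\le0$, the second derivative of $\tr\varphi$ is at least
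\[
\sum_{j,k}\frac{\log a_j-\log a_k}{a_j-a_k}\,\dot A_{jk}^2\ge\sum_{j,k}\frac{2\dot A_{jk}^2}{a_j+a_k}.
\]
By Fatou's lemma, the mean of the right side is at most $\lambda\E h^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:P2}.
\end{proof}

\subsection{Cumulants of a Pure Vector}

Let $Z$ be $\lambda$-pure. Its covariance satisfies $\Sigma\preceq\lambda I_n$. Write
\[
\Lambda(\xi)=\log\E e^{\ip\xi Z}=\sum_{k\ge2}\ip{\kappa_k}{\xi^{\otimes k}}
\]
with symmetric tensors $\kappa_k$. For a tensor $S$, let $|S|_\Sigma^2=\sum_j|\Sigma_j^{1/2}S|^2$, where $\Sigma_j$ acts on the $j$-th index. We bound the cumulants relative to $\Sigma$, however degenerate $\Sigma$ is. We use Appell polynomials, which also link cumulants to Poincar\'e inequalities in recent work on the KLS conjecture~\cite{BK,BKL}.

\begin{lemma}\label{lm:cum}
If $S,S'$ have positive orders with sum $k$, then
\[
|\ip{\kappa_k}{S\otimes S'}|\le C_k\lambda^{k/2-1}|S|_\Sigma|S'|_\Sigma .
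\]
In particular $\|\kappa_k\|\le C_k\lambda^{k/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal A_k$ and $\mathcal H_k$ be the symmetric coefficient tensors of $e^{\ip\xi Z-\Lambda(\xi)}$ and $e^{\ip\xi B-\lambda|\xi|^2/2}$. The product $\mathcal E$ of these two series depends only on $U$. Fix a symmetric $S$ of order $k\ge2$, and put $F_j=\ip S{\mathcal H_j\otimes\mathcal A_{k-j}}$. Then $F=\sum_{j=0}^kF_j$ is a polynomial in $U$. Each $F_j$ lies in the $j$-th Wiener chaos of $B$, so the $F_j$ are orthogonal. We claim that
\begin{equation}\label{eq:rec}
\|F_0\|_2\le2Q,\qquad\text{where}\quad Q^2=\sum_{j=1}^{k-1}\|F_j\|_2^2 .
\end{equation}

Take $h=F_0$ and $M=\nabla^2F$. Gaussian integration by parts gives $\lambda^2\E\ip M{\nabla^2g}=\sum_jj(j-1)\E F_jg$. Since $\E h^2=\E Fg$, we obtain
\begin{equation}\label{eq:ibp}
\E h^2=\frac{\lambda^2\E\ip M{\nabla^2g}}{k(k-1)}+\sum_{j<k}\Big(1-\frac{j(j-1)}{k(k-1)}\Big)\E F_jg .
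\end{equation}
By \eqref{eq:P1}, the sum is at most $\frac12\|h\|_2(\|h\|_2+Q)$.

The vector $MZ$ is obtained by pairing $S$ with the terms of degree $k$ in $\xi\ip\xi Z\mathcal E$. Subtract from this series the series $\xi\ip\xi{\nabla\Lambda(\xi)}\mathcal E$, which depends only on $U$. Multiplication of $e^{\ip\xi Z-\Lambda(\xi)}$ by $\ip\xi{Z-\nabla\Lambda(\xi)}$ multiplies $\mathcal A_j$ by $j$. So $MZ$ differs from $\sum_{j=1}^{k-1}(k-j)\nabla_BF_j$ by a function of $U$. Hence
\[
\lambda\,\E\tr MAM\le\sum_{j=1}^{k-1}j(k-j)^2\|F_j\|_2^2\le\tfrac14k^2(k-1)^2Q^2 .
\]
By \eqref{eq:P2}, the first term in \eqref{eq:ibp} is at most $\frac12\|h\|_2Q$. This proves \eqref{eq:rec}.

We have $\mathcal A_1=Z$ and $\E\ip T{\mathcal H_j}^2\le\lambda^j|T|^2$. Induction using \eqref{eq:rec} therefore gives
\[
\E\ip S{\mathcal A_k}^2\le C_k\lambda^{k-1}|S|_\Sigma^2\le kC_k\lambda^k|S|^2 .
\]
Symmetrization does not increase $|S|_\Sigma$, so this holds for all $S$. Finally,
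\[
\Lambda(\xi+\xi')-\Lambda(\xi)-\Lambda(\xi')=\log\Big(1+\sum_{j,l\ge1}\ip{\E\,\mathcal A_j\otimes\mathcal A_l}{\xi^{\otimes j}\otimes\xi'^{\otimes l}}\Big).
\]
Thus each flattening of $\kappa_k$ is a linear combination of symmetrized tensor products of the matrices $\E\,\mathcal A_j\otimes\mathcal A_l$. Apply the weighted bound to one factor and the unweighted bound to the others.
\end{proof}

\subsection{A Chord Equation}

We next realize $\xi$ as a chord of a level set of $\Lambda$. This will let one correction serve both the genuine and the fake sample. For a vector-valued formal power series $\zeta$, the coefficient $\zeta_d$ of degree $d$ is a tensor with one output index and $d$ input indices.

\begin{lemma}\label{lm:chord}
There are formal power series $\zeta^\pm(\xi)$ without constant term such that
\[
\zeta^+-\zeta^-=\xi,\qquad\Lambda(\zeta^+)=\Lambda(\zeta^-),\qquad\|\zeta_d^\pm\|\le C_d\lambda^{(d-1)/2}.
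\]
\end{lemma}

\begin{proof}
On $\ker\Sigma$ we take $\zeta^\pm=\pm\xi/2$, so we may assume that $\Sigma$ is invertible. Put $\mathcal N(x)=\nabla\Lambda(x)-\Sigma x$ and
\[
K_-u(v)=\int_0^ve^{-(v-v')\Sigma}u(v')\,dv',\qquad K_+u(v)=\int_v^\infty e^{-(v'-v)\Sigma}u(v')\,dv'.
\]
Define power series $x(v),y(v)$ in $\xi$, degree by degree, by
\begin{equation}\label{eq:duhamel}
x-y=e^{-v\Sigma}\xi-K_-\big(\mathcal N(x)-\mathcal N(y)\big),\qquad x+y=-K_+\big(\mathcal N(x)+\mathcal N(y)\big).
\end{equation}
Each coefficient decays exponentially in $v$. Moreover $\dot x=\nabla\Lambda(y)$ and $\dot y=\nabla\Lambda(x)$. So $\Lambda(x)-\Lambda(y)$ is constant in $v$, and hence zero. Take $\zeta^+=x(0)$ and $\zeta^-=y(0)$. It remains to bound the coefficients.

Let $T(v)$ be a path of operators from a Hilbert space to a space $\R^n\otimes H$. Let $[T]$ be the least number such that, for all unit vectors $w$,
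\[
\sup_v|T(v)w|\le[T],\qquad\int_0^\infty|(\Sigma^{1/2}\otimes I)T(v)w|^2\,dv\le[T]^2 .
\]
For $j$ such paths, with $|\cdot|_\Sigma$ weighting the $j$ copies of $\R^n$, we have
\begin{equation}\label{eq:paths}
\int_0^\infty|(T_1(v)\otimes\dots\otimes T_j(v))w|_\Sigma^2\,dv\le j|w|^2\prod_i[T_i]^2 .
\end{equation}
A path of coefficient tensors maps any nonempty set of input indices to the output index and the other input indices. Let $[\cdot]$ denote the maximum over these sets. It dominates $\|\cdot\|$ at each time.

Let $k\ge2$, let $x_1,\dots,x_k$ be paths of coefficient tensors, and put $u=\kappa_{k+1}[x_1,\dots,x_k]$. We claim that
\begin{equation}\label{eq:multi}
[K_\pm u]\le C_k\lambda^{(k-1)/2}\prod_i[x_i].
\end{equation}
Fix a nonempty set $\mathcal I$ of input indices and a unit tensor $w$ on them. By duality, each of the two quantities defining $[K_\pm u]$ is a supremum, over unit vectors $w'$, of
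\begin{equation}\label{eq:dual}
\int_0^\infty\ip{u(v)w}{(T_0(v)\otimes I)w'}\,dv .
\end{equation}
For the value at time $v_0$, we have $T_0(v)=e^{-|v-v_0|\Sigma}1_{\{\pm(v-v_0)>0\}}$. For the integral, $T_0(v)$ maps $\phi\in L^2(\R_+;\R^n)$ to $\Sigma^{1/2}K_\mp\phi(v)$. In both cases $[T_0]\le1$: diagonalize $\Sigma$ and use the Cauchy--Schwarz and Young inequalities.

Apply to $w$ the factors $x_i$ that have an input index in $\mathcal I$; there is at least one. Apply $T_0$ and the remaining factors to $w'$. The integrand in \eqref{eq:dual} is $\kappa_{k+1}$ evaluated on the two resulting tensors, with their unused indices contracted with each other. Lemma~\ref{lm:cum}, the Cauchy--Schwarz inequality and \eqref{eq:paths} give \eqref{eq:multi}.

The linear coefficients of $x$ and $y$ are $\pm\frac12e^{-v\Sigma}$, for which $[\cdot]\le1/2$. The lemma follows from \eqref{eq:duhamel} and \eqref{eq:multi} by induction on the degree.
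\end{proof}

\subsection{Coupling a Pure Vector}

\begin{lemma}\label{lm:one}
Fix $\varepsilon>0$, put $\rho=n^{-\varepsilon}$, and let $n$ be large. Every $\rho^2$-pure vector $Z$ can be coupled with a vector $Y$ such that the laws of $Y$ and $Y-Z$ are both within $n^{-3}$ of $N(0,2\rho^{-2}I_n)$ in total variation.
\end{lemma}

\begin{proof}
Fix an integer $m\ge\max(2,6/\varepsilon)$, and then a much larger integer $L$. Power series are taken modulo terms of degree greater than $m$. We write $\Xi\prec a$ if $\|\Xi\|_{L^p}\le a\,n^{o(1)}$ for each fixed $p$, uniformly in the law of $Z$.

\medskip
\emph{Construction.} Let $B^+,B^-\sim N(0,\rho^2I_n)$ and $B_0,\dots,B_{L-1}\sim N(0,I_n)$ be independent of each other and of $Z$. Consider the random series
\[
S=\ip{\zeta^+}{Z+B^+}+\ip{\zeta^-}{B^-}-\Lambda(\zeta^+)-\tfrac12\rho^2\big(|\zeta^+|^2+|\zeta^-|^2\big).
\]
It satisfies $\E e^S=1$. By Lemma~\ref{lm:chord}, the series $S-\ip\xi Z$ is given by the same formula with the superscripts $+$ and $-$ exchanged. Write $S=\ip\xi b+P^0(\xi)$, where $P^0$ has only terms of degree at least $2$.

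We remove the nonlinear part in $L$ steps. Given $P^l=\sum_{k=2}^m\ip{c_k^l}{\xi^{\otimes k}}$ with symmetric $c^l_k$, put $\beta^l(\xi)=\sum_kc_k^l[\xi^{\otimes(k-1)}]$. Let $P^{l+1}$ be the part of degree at least $2$ of $\ip{\beta^l}{B_l}-\frac12|\beta^l|^2$. Since $\ip\xi{\beta^l}=P^l$,
\[
\E_{B_l}\exp\big(\ip\xi{(I_n+c_2^l)B_l}+P^{l+1}\big)=\exp\big(\tfrac12|\xi|^2+P^l\big).
\]
Therefore $W=b+\sum_{l<L}(I_n+c_2^l)B_l$ satisfies
\begin{equation}\label{eq:moments}
\E\exp\big(\ip\xi W+P^L(\xi)\big)=e^{L|\xi|^2/2}.
\end{equation}
Let $Y$ be $W$ plus independent $N(0,(2\rho^{-2}-L)I_n)$ noise. Exchanging the superscripts leaves $P^0$ unchanged and replaces $W$ by $W-Z$. It is therefore enough to treat $Y$.

\medskip
\emph{Size of the coefficients.} Lemmas~\ref{lm:cum} and~\ref{lm:chord} and Fact~\ref{f:tensor} give $\|c_k^0\|\prec\rho^k$. With $c_{m+1}^l=0$, the recursion reads
\begin{equation}\label{eq:step}
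c_k^{l+1}=c_{k+1}^l[B_l]-\tfrac12\sum_{i+j=k+2}\operatorname{Sym}(c_i^l\cdot c_j^l).
\end{equation}
Since $B_l$ is independent of $P^l$, Fact~\ref{f:tensor} gives $\|c_k^l\|\prec\rho^{k+l}$. In particular $|W|\prec\sqrt n$. By \eqref{eq:moments}, the moments of $W$ of order at most $m$ differ from those of $N(0,LI_n)$ by at most $n^{m+1}\rho^L$.

The vector $W$ is a polynomial function of $\omega=(Z+B^+,B^-,B_0,\dots,B_{L-1})$. Let $\partial$ denote differentiation in one of these blocks, which adds one index to a tensor. For the first two blocks, $\partial c_k^0=\zeta_k^\pm$. For the block $B_l$, the first nonzero derivative is $\partial c_k^{l+1}=c_{k+1}^l$. Differentiating the later steps of \eqref{eq:step} and using Fact~\ref{f:tensor}, we get $\|\partial c_k^l\|\prec1$ throughout. So the Jacobian of $\omega\mapsto W$ has operator norm $\prec1$.

By \eqref{eq:poincare} and tensorization, $\omega$ satisfies the Poincar\'e inequality with constant $1$. The standard $L^p$ form of that inequality and H\"older's inequality give
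\begin{equation}\label{eq:Lp}
\|F(W)-\E F(W)\|_{L^p}\le n^{o(1)}\|\nabla F(W)\|_{L^{2p}}
\end{equation}
for each fixed $p\ge2$. This holds for tensor-valued $F$ as well: argue coordinatewise when $p=2$, and then apply the scalar inequality to $|F-\E F|$.

\medskip
\emph{From moments to total variation.} We iterate \eqref{eq:Lp}, much as in Fathi's work on higher-order Stein kernels~\cite{Fathi}. Let $|h_0|\le1$, and let $h$ be its convolution with $N(0,(2\rho^{-2}-L)I_n)$. Then $|\nabla^kh|\le C_k\rho^k$. For an independent $G\sim N(0,LI_n)$,
\[
\frac d{du}\E h\big(\sqrt u\,W+\sqrt{1-u}\,G\big)=\frac{\mathcal S(\varphi)}{2\sqrt u},\qquad
\mathcal S(\varphi)=\E\big[\ip W{\varphi(W)}-L\operatorname{div}\varphi(W)\big],
\]
where $\varphi(x)=\E\nabla h(\sqrt u\,x+\sqrt{1-u}\,G)$.

Let $\pi$ be the polynomial vector field of degree less than $m$ with $\E\nabla^k(\varphi-\pi)(W)=0$ for all $k<m$. Repeated use of \eqref{eq:Lp} shows that $(\varphi-\pi)(W)$ and $\nabla(\varphi-\pi)(W)$ have $L^2$ norms at most $n^{o(1)}\rho^m$. Hence $|\mathcal S(\varphi-\pi)|\le n\rho^m\le n^{-5}$.

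The coefficients of $\pi$ solve a triangular system built from the moments of $W$. For large $n$ they are at most $n^{C_m}$, with $C_m$ independent of $L$. The functional $\mathcal S$ would vanish if $W$ had law $N(0,LI_n)$. The moment estimate therefore gives $|\mathcal S(\pi)|\le n^{C_m'}\rho^L\le n^{-5}$ when $L$ is large enough. Integrating over $u\in(0,1)$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Put $Z^0=Z$. While $\E|Z^{j-1}|^2\ge n^{-10}$, apply Lemma~\ref{lm:pure} to $Z^{j-1}$. Generate its label $\theta_j$ from $Z^{j-1}$ and fresh randomness, and set $Z^j=\E[Z^{j-1}\mid\theta_j]$. By Jensen's inequality, each $Z^j$ satisfies the hypotheses of the theorem. The process stops after $J=O(\log n)$ steps, and
\[
Z=Z^J+\sum_{j=1}^J\Delta_j,\qquad\Delta_j=Z^{j-1}-Z^j,\qquad\E|Z^J|^2\le n^{-10}.
\]
By the Markov property, $\Delta_j$ is $(100\log n)$-pure conditionally on $\mathcal G_j=\sigma(\theta_j,\dots,\theta_J)$. The increments $\Delta_{j+1},\dots,\Delta_J$ are $\mathcal G_j$-measurable.

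If a vector is $\lambda$-pure, its multiple by $a>0$ is $a^2\lambda$-pure. We may thus apply Lemma~\ref{lm:one}, with $\varepsilon/3$ in place of $\varepsilon$, to each rescaled conditional law. Couple the two resulting vectors optimally with exact Gaussians. This gives $G_j,G_j'$ with $G_j'-G_j=\Delta_j$ outside an event of probability $2n^{-3}$. Given $\mathcal G_j$, each has law $N(0,tI_n)$, where $t=200\,n^{4\varepsilon/3}\log n$.

Generate each pair from $(\mathcal G_j,\Delta_j)$ and fresh randomness. Then $G_1,\dots,G_J$ are independent, and so are $G_1',\dots,G_J'$. The two sums are Gaussian with variance $Jt\le n^{2\varepsilon}/2$. They differ by $Z-Z^J$ outside an event of probability $2Jn^{-3}$.

Add one independent Gaussian vector to both sums, bringing the variance to $n^{2\varepsilon}$. Then add $Z^J$ to the second sum. Because of the independent noise, this changes its law by at most $\E|Z^J|\le n^{-5}$ in total variation. One more optimal coupling proves the theorem.\qed

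\section{Summary}

For admissible product data, the worst-case ratio of focused width to detectability radius has exponent $1/(2s+1)$, where $s$ is the Sobolev exponent of the density. This accounts for the contrast between the Gaussian and Laplace examples of~\cite{Huang}. It also shows that, at the level of exponents, no perturbation set and no measurable test gives a larger separation than a periodic test on a box.

The result has limits. It identifies an exponent, and does not determine the factor $n^{o(1)}$. It concerns the worst set, and does not characterize the radius of an individual set up to constants. It does not cover densities that vanish, have heavy tails, or are rougher than the Laplace density. In the last case the corrections of Fact~\ref{f:two} need not be bounded, and we do not know whether the same exponent holds.

\end{document}
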